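# The Scale of Observation in Graph-Based Segmentation with Independent Edge Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The segmentation algorithm of Felzenszwalb and Huttenlocher has one parameter, $k$, which is meant to control the size of its regions. We determine that size when the edge weights are independent and have smooth densities at noise level $\sigma$, as exponential and folded Gaussian weights do. We assume that $k\ge\sigma$ and that each weight is unlikely to exceed $k/8$. On every graph of bounded degree with $n$ vertices, the region containing a random vertex then has expected size at most $e^{O(k/\sigma)}$. For fixed $k/\sigma$, the largest region has size $n^{o(1)}$ with high probability. On square grids with identically distributed weights the exponential dependence is attained, until it is limited by the size of the grid, and keeping most pixels in one region takes $k$ of order $\sigma\log n$. Replacing the threshold $k/|C|$ by $(k+\gamma\log|C|)/|C|$, with $k\ge\gamma$ and $\gamma/\sigma$ a large constant, keeps most of such a grid in one region at every resolution.

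**Keywords:** image segmentation, scale, graph algorithm, frozen percolation.

## 1 Introduction

A segmentation method has to find boundaries, and it has to avoid finding them in noise. The algorithm of Felzenszwalb and Huttenlocher [7] was designed with the second task in mind. It examines the edges of a graph in order of weight. A component $C$ accepts an edge only if its weight exceeds that of the last accepted edge by at most $k/|C|$.

The output is proved in [7] to be neither too fine nor too coarse. Two further claims are supported there by examples: that a highly variable area is treated as one region, and that $k$ fixes the scale of the result. These do not follow from the theorems, because fineness is judged by the same predicate that the algorithm uses. They raise two questions.

1. *How large are the regions, as a function of $k$ and the amount of noise?*
2. *Which threshold functions keep a homogeneous noisy area in one piece?*

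We study these questions for independent edge weights with smooth densities at noise level $\sigma$. One example is $w(e)=|a_e+\sigma Z_e|$, where the $a_e$ are the intensity differences of an image and the $Z_e$ are independent standard Gaussians.

Our main theorem holds on every graph of bounded degree, and the weights need not be identically distributed. Suppose that $k\ge\sigma$ and that each weight is unlikely to exceed $k/8$. Beyond a size $e^{O(k/\sigma)}$, the expected fraction of vertices in regions of size at least $s$ is at most $e^{-c\log^2s}$. This bound does not depend on the number $n$ of vertices, or on how large the objects in the image are.

For square grids with identically distributed weights, and $k/\sigma$ above a constant, we prove matching results.

- The mean region size is $\exp\Theta(\min(k/\sigma,\log n))$.
- A region covering most of the grid appears when $k$ reaches the order $\sigma\log n$. For exponential weights on the 4-connected grid it misses an expected fraction $\Theta(\sigma\log n/k)$ of the pixels, for $k/\sigma$ between a large multiple of $\log n$ and $n^{1/4}$.
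- The threshold $(k+\gamma\log|C|)/|C|$, with $k\ge\gamma$, produces such a region for all $n$ if $\gamma/\sigma$ is a large constant. It does not if $\gamma/\sigma$ is a small constant.

A simple example shows where the exponential comes from. Let the weights be exponential with mean $\sigma$, and let the degrees be at most $\Delta$. At most $\Delta s$ edges leave a component of size $s$, and it stops growing if none of them has weight in the next interval of length $k/s$. This has probability at least $e^{-\Delta k/\sigma}$. The size cancels, so the risk of stopping never fades as the component grows.

This calculation limits the number of merges that a vertex takes part in. Each merge can double the size, however, so it leaves room for doubly exponential regions. The main work is to show that large components rarely merge with each other. Two components of size $s$ can merge only if their internal differences agree to within $k/s$, and we prove that these quantities fluctuate on a much larger scale.

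Section 2 discusses earlier work, and Section 3 defines the model. Section 4 proves the bound for general graphs. Sections 5 and 6 treat grids, with the original and the logarithmic threshold respectively. The Appendix contains some standard percolation estimates.

## 2 Related Work

The closest study of the algorithm is by Baltaxe, Meer and Lindenbaum [3]. They interpret individual merge decisions as hypothesis tests, and report that edge weights in natural images are roughly exponential. They do not derive the distribution of the final regions. Guimarães et al. [11] address the fact that the outputs for different values of $k$ are not nested. We know of no earlier theorem relating the size of the regions to $k$ and the noise.

Garreau [8] asks a similar question about a modified quickshift algorithm, and computes its expected number of local maxima on a flat noisy patch. Langovoy and Wittich [13] use percolation to analyze detection by a fixed threshold. Independent noise on the edges of a grid is used as a model for label recovery by Globerson et al. [9].

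With random weights the algorithm is a form of frozen percolation, a subject begun by Aldous [2]. It is closest to the models in which a cluster is destroyed at a rate proportional to its size. These have been analyzed in detail on the complete graph [16, 17] and on the triangular lattice [4], using tools special to those graphs. The observation that every growth step carries a fixed risk is used for forest fires by Dürre [6]. In our setting there is no separate source of destruction, since the same weights decide both growth and stopping.

Our bound on merges between large components plays the role of the two-cluster estimate of Aizenman, Kesten and Newman [1], with a different proof. The device of shifting a configuration in two opposite directions comes from Pfister [15], and was extended to hard constraints by Richthammer [18] and by Miłoś and Peled [14]. The counting in Section 6 follows ideas used for greedy lattice animals [5].

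## 3 Graph-Based Segmentation with Noisy Weights

Let $G=(V,E)$ have $n$ vertices, degrees at most $\Delta\ge2$, and distinct positive weights $w(e)$. For a connected set $C$, let $Int(C)$ be the largest weight in the minimum spanning tree of $G[C]$, or zero if $|C|=1$. We consider the threshold functions

$$\tau(s)=\frac{k+\gamma\log s}{s},\qquad 0\le\gamma\le k, \tag{1}$$

which decrease with $s$. The choice in [7] is $\gamma=0$. The *deadline* of $C$ is $\theta(C)=Int(C)+\tau(|C|)$.

**Algorithm 1** [7]. Begin with single vertices, and examine the edges in increasing order of weight. When an edge $e$ joins distinct current sets $A$ and $B$, merge them if $w(e)\le\min(\theta(A),\theta(B))$.

We think of $e$ as being examined at time $w(e)$. A *component* is any set that exists at some time, and a *region* is a component of the output. Any two components are nested or disjoint, so there are fewer than $2n$ of them. An existing component is *live* until its deadline. The following facts come from Lemma 1 and Theorem 1 of [7].

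**Property 1** *A component that is still unmerged after its deadline is a region. An edge that merges two components is the lightest edge between them, and its weight is $Int$ of their union. Every edge $e$ between distinct regions $A$ and $B$ satisfies*

$$w(e)>\min(\theta(A),\theta(B)). \tag{2}$$

Call $C$ *viable* if the algorithm, run on $G[C]$ alone, returns one region. This gives a description of the output that we can condition on.

**Lemma 1** *A partition is the output if and only if every part is viable and (2) holds for every edge between distinct parts.*

*Proof.* Edges leaving a region cause no merges, so regions are viable, and (2) holds by Property 1. Conversely, take a partition with both properties, and suppose that $e$ is the first edge to cause a merge across two parts. By (2), $w(e)>\theta(A)\ge Int(A)$ for one of these parts $A$. Until now $A$ has evolved as it would alone, so it is already a component. Its deadline has passed, a contradiction. ∎

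### 3.1 The Noise Model

**Definition 1** *A positive probability density $f$ on $[0,\infty)$ is* $\sigma$-smooth *if $\log f(t)+t/\sigma+t^2/(2\sigma^2)$ is convex and non-decreasing.*

Exponential densities with mean at least $\sigma$ are $\sigma$-smooth. So is the density of $|a+\sigma'Z|$ for every $a$ and every $\sigma'\ge\sigma$, since it is proportional to $e^{-t^2/(2\sigma'^2)}\cosh(at/\sigma'^2)$.

From now on the weights are independent and have $\sigma$-smooth densities $f_e$. Dividing the weights, $k$ and $\gamma$ by $\sigma$ does not change the output. We therefore take $\sigma=1$ except in the statements of theorems. Put $S_e(t)=P(w(e)>t)$ and $H_e=-\log S_e$.

**Property 2** *For every edge, omitting the subscript:*

*(a) $\log f(t)+t^2/2$ and $\log S(t)+t^2/2$ are convex.*

*(b) $f(t)e^{3t}$ and $S(t)e^{3t}$ are non-decreasing on $[0,1]$. In particular $P(w\le t)\le3t$.*

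*(c) $H(t+y)-H(t)\le(4+H(t))y$ for $t\ge0$ and $0\le y\le1$.*

*Proof.* For each $y\ge0$ the function $f(t+y)e^{t^2/2}$ is log-convex in $t$. So is its integral over $y$, which gives (a). It follows that $h(t)-t$ is non-increasing, where $h=H'=f/S$. Also

$$1\ge f(0)\int_0^\infty e^{-t-t^2/2}\,dt\ge f(0)/2 .$$

Thus $h\le3$ on $[0,1]$, which together with Definition 1 gives (b). For $t\ge1$ we have $H(t)\ge\int_{t-1}^th\ge h(t)-1/2$. So $h\le3+H$ everywhere, and (c) follows from $h(t+y)\le h(t)+y$. ∎

Let $F(s)$ be the expected fraction of vertices in regions of size at least $s$. The *mean region size* $\chi=\sum_{s\ge1}F(s)$ is the expected size of the region containing a uniformly random vertex.

## 4 The Algorithm and Its Scale

Throughout this section $k\ge1$. The letters $c$ and $L$ denote small and large positive constants that depend only on $\Delta$ and may change from line to line. We often use the fact that a vertex lies in at most $\Delta^{2b}$ subtrees with at most $b$ edges, since each can be traced by a walk of length $2b$.

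### 4.1 The Risk of Stopping

Let $\xi_e(t)=H_e(\min(w(e),t))$. This quantity is known at time $t$ and is non-decreasing in $t$. The limits $\xi_e(\infty)$ are independent exponentials of mean one.

**Definition 2** *A component $X$ is* early *if $Int(X)\le k/4$, and* late *otherwise. With $b=|X|$, it is* tame at time $t$ *if*

*(i) the sum of $\xi_e(t)$ over the edges touching $X$ is at most $L_1b$;*

*(ii) each term of this sum is at most $b^{1/50}$;*

*(iii) every component $Y\subseteq X$ with $Int(Y)\le b^{-1/50}$ has $|Y|\le b^{1/50}$.*

*It is* wild *if it is not tame at time $\infty$.*

Here $L_1$ is chosen so that $\Delta^22^\Delta e^{-L_1/2}\le e^{-1}$.

**Lemma 2** *The expected number of wild components of size at least $b$ is at most $Ln\exp(-b^{1/50}/2)$.*

*Proof.* We may assume that $b$ is large. Consider the components of size exactly $b$, which are disjoint.

Since $E\,e^{\xi_e(\infty)/2}=2$, the expected number of connected sets of size $b$ violating (i) is at most $ne^{-b}$. Each edge touches at most two of the components, so the expected number violating (ii) is at most $\Delta n\exp(-b^{1/50})$. A component violating (iii) contains a tree of $j=\lfloor b^{1/50}\rfloor$ edges, all of weight at most $b^{-1/50}$. The expected number of such trees is at most $n(3\Delta^2b^{-1/50})^j$. Now sum over sizes. ∎

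Given $s$, put

$$\kappa=k+\gamma\log(16s),\qquad \lambda=e^{-(4\Delta+L_1)\kappa}. \tag{3}$$

**Lemma 3** *Suppose that $\tau(\sqrt s)\le1$. Condition on the history up to some step of the algorithm, occurring at time $t$. An existing component that is tame at time $t$ and has size in $[\sqrt s,16s)$ is a region with probability at least $\lambda$. Two such components are both regions with probability at least $\lambda^2$.*

*Proof.* Given the history, the unexamined weights are independent and are conditioned only to exceed $t$. A component $X$ is a region if all unexamined edges touching it have weight above $t+\tau(|X|)$. By Property 2(c), each does so with probability at least $\exp(-(4+\xi_e(t))\tau(|X|))$. Multiply these bounds and use (i). For two components, an edge touching both meets both requirements with probability at least the product of its two bounds. ∎

### 4.2 Fluctuations of the Internal Difference

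The next lemma is the main step. It says that the internal difference of a large region remains uncertain even when the whole segmentation is known.

**Lemma 4** *Fix a partition with a part $B$ of size $b\ge L$, and fix the weights of all edges that do not touch $B$. Condition on this partition being the output. For every interval $I$,*

$$P\big(Int(B)\in I,\ B\text{ is early and satisfies (iii)}\big)\le L\big(|I|\,b^{9/10}+b^{-1/10}\big).$$

*Proof.* Condition also on the merge tree of $B$. Its nodes are the components $x\subseteq B$, and each internal node is labeled by the edge $e_x$ that created it. Write $t_x=w(e_x)$, with $t_x=0$ at the leaves. By Property 1 and Lemma 1, the conditioning on the edges touching $B$ consists of exactly three requirements:

- For each child $x'$ of a node $x$,
$$t_{x'}\le t_x\le t_{x'}+\tau(|x'|). \tag{4}$$
- Every edge other than $e_x$ between the two children of $x$ has weight above $t_x$.
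- Every edge from $B$ to another part $A$ has weight above $\min(t_B+\tau(b),\theta(A))$.

Integrating out the other edges, the times $(t_x)$ have a density proportional to $\prod_x\phi_x(t_x)$ on the set (4). Here $\phi_x(t)$ is $f_{e_x}(t)$ times a factor $S_e(t)$ for each other edge between the children of $x$. At the root there is also a factor $S_e(\min(t+\tau(b),\theta(A)))$ for each edge leaving $B$.

Let $d_x$ be the number of factors of $\phi_x$, so that $\sum d_x\le\Delta b$. The logarithm of a factor of the last kind is the maximum of $\log S_e(t+\tau(b))$ and a constant. Property 2(a) therefore shows that

$$\log\phi_x(t)+d_xt^2/2\quad\text{is convex}. \tag{5}$$

Call a node *high* if it has at least four vertices, and *low* otherwise. Put $\rho=b^{-1/50}$ and $\eta=b^{-2/5}$.

*Step 1. The probability that (iii) holds and some high node has $t_x\le\eta$ is at most $Lb^{-1/10}$.*

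Condition on the set of internal nodes with $t_x\le\rho$, and on the times of all other nodes. This determines whether (iii) holds, and we suppose that it does. The set splits into maximal subtrees, none containing the root. Consider one of them, with top node $z$ and $m=|z|-1<1/\rho$ internal nodes. Condition on the order of their times, $u_1<\dots<u_m$.

The upper bounds in (4) are vacuous inside this subtree, because $\tau(|x'|)\ge1/|x'|\ge\rho$. The parent of $z$ imposes only a lower bound on $u_m$. By Property 2(b), the density of $u$ on $0<u_1<\dots<u_m<\rho$ is proportional to $\Psi(u)\exp(-3\sum d_xt_x)$, where $\Psi$ is non-decreasing in each coordinate. The sum runs over the subtree, so the exponential lies between $e^{-3\Delta}$ and $1$.

Regard $u$ as the sorted list of $m$ independent uniform variables on $[0,\rho]$. Then $\Psi$ is a non-decreasing function of these variables, and $\{u_3\le\eta\}$ is a decreasing event. Harris's inequality [12] says that such a function and event are non-positively correlated. Hence

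$$P(u_3\le\eta)\le e^{3\Delta}(m\eta/\rho)^3 .$$

A high node with $t_x\le\eta$ forces $u_3\le\eta$ in its subtree. The sum of $m^3$ over subtrees is at most $b\rho^{-2}$. The total probability is thus at most $e^{3\Delta}b\eta^3\rho^{-5}=e^{3\Delta}b^{-1/10}$.

*Step 2. Let $\mathcal A$ be the event that $t_B\in I$, $t_B\le k/4$, and $t_x>\eta$ for all high $x$. Then $P(\mathcal A)\le L|I|b^{9/10}$.*

Let $y_0=b^{-9/10}$, which is at most $\min(\eta/2,1/12)$ for large $b$. For a low node $x$, let $\hat x$ be its lowest high ancestor. For $|y|\le y_0$ define a map $\Phi_y$ on $\mathcal A$ by

$$t_x\mapsto t_x+y\quad(x\text{ high}),\qquad t_x\mapsto t_x\,(1+y/t_{\hat x})\quad(x\text{ low}).$$

This map preserves (4). Indeed, it preserves the order of parent and child, and it preserves their difference when the child is high. When the child is low the upper bound is vacuous, since all the new times are at most $k/3\le\tau(3)$. The map is injective, and its Jacobian is the product of $1+y/t_{\hat x}$ over the low internal nodes.

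Fix $t\in\mathcal A$, and let $e^{\Lambda(y)}$ be the density at $\Phi_y(t)$ multiplied by this Jacobian. Each coordinate of $\Phi_y(t)$ is affine in $y$, with slope in $[0,1]$. The logarithm of each Jacobian factor has second derivative at least $-4/\eta^2$. By (5), the function $\Lambda(y)+(\Delta b+4b/\eta^2)y^2/2$ is convex. Since $(\Delta b+4b/\eta^2)y_0^2\le\Delta+4$,

$$e^{\Lambda(y)}+e^{\Lambda(-y)}\ge2e^{(\Lambda(y)+\Lambda(-y))/2}\ge c\,e^{\Lambda(0)}.$$

Integrating over $\mathcal A$ and changing variables gives

$$P(t_B\in I+y)+P(t_B\in I-y)\ge c\,P(\mathcal A).$$

We may assume that $0<|I|\le y_0$. Sum over $y=i|I|$ for $1\le i\le y_0/|I|$. The translated intervals have disjoint interiors, so the left sides add up to at most one. This proves Step 2 and the lemma. ∎

### 4.3 The Size of the Regions

**Lemma 5** *There are constants $\gamma_0,L_2>0$, with $\gamma_0L_2\le1$, such that for $\gamma\le\gamma_0$ and $s\ge e^{L_2k}$,*

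$$E\sum_{X\text{ early},\ |X|\ge s}|X|\le n\,e^{-c\log^2s},$$

*where the sum is over components.*

*Proof.* Let $a(s)$ be the expected number of early components with size in $[s,4s)$. We bound $a(4s)$ in terms of $a(s)$, for $s\ge e^{Lk}$. Let $\omega$ be the expected number of wild components of size at least $\sqrt s$. Let $M$ be the expected number of merges between early components $A$ and $B$ with

$$s\le|A|<4s,\qquad \sqrt s\le|B|\le|A|. \tag{6}$$

Take an early region of size at least $4s$. Descend its merge tree through larger children until the size first falls below $2s$. The size is then at least $s$. Going back up until the size reaches $4s$, we gain more than $2s$ vertices. So the region contains either a merge of type (6), or more than $\sqrt s$ components with size in $[s,4s)$.

Regions are disjoint, so the expected number of these regions is at most $M+a(s)/\sqrt s$. Applying Lemma 3 to each component at the step that creates it, we obtain

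$$a(4s)\le\omega+\lambda^{-1}\big(M+a(s)/\sqrt s\big). \tag{7}$$

Next we bound $M$. Call a pair of early components satisfying (6) a *candidate* if, at the step that creates the later of the two, both exist and are live and tame. Every merge counted by $M$ involves a wild component or a candidate pair. Let $e(A,B)$ be the number of edges between $A$ and $B$.

Condition on the history at the step where a pair becomes a candidate, at time $t$. For the pair to merge, an unexamined edge between them must have weight at most $t+\tau(|A|)$. By Property 2(c) and (ii), this has probability at most $L\,e(A,B)\,s^{1/50}\kappa/s$. On the other hand, both are regions with probability at least $\lambda^2$. Thus

$$M\le\omega+L\lambda^{-2}\kappa\,s^{1/50-1}\;E\sum e(A,B), \tag{8}$$

where the sum is over pairs of *regions* that were candidates.

For such a pair, $B$ is early and satisfies (iii). Also $|Int(B)-Int(A)|\le\kappa/|B|$, because the two were live at the same time. Condition on the output and on the weights of the edges not touching $B$, which determine $Int(A)$. By Lemma 4, these requirements on $B$ hold with probability at most $L\kappa|B|^{-1/10}\le L\kappa s^{-1/20}$. For each $A$ we have $\sum_Be(A,B)\le4\Delta s$. The expectation in (8) is therefore at most $L\kappa s^{1-1/20}a(s)$, and (7) becomes

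$$a(4s)\le L\lambda^{-3}\kappa^2s^{-3/100}a(s)+2\lambda^{-1}\omega .$$

By (3), if $\gamma_0$ is small and $s\ge e^{Lk}$ with $L$ large, the factor $L\lambda^{-3}\kappa^2$ is at most $s^{1/100}$. With Lemma 2 this gives

$$a(4s)\le s^{-1/50}a(s)+n\exp(-s^{1/200}).$$

For $j\ge Lk$, iterate from $s=4^{\lceil j/2\rceil}$, where $a(s)\le2n$. The result is

$$a(4^j)/n\le2\cdot4^{-j\lfloor j/2\rfloor/100}+j\exp(-4^{j/400})\le e^{-cj^2}.$$

Multiply by $4^{j+1}$ and sum over $j$ with $4^{j+1}>s$. Finally, decrease $\gamma_0$ if necessary so that $\gamma_0L_2\le1$. ∎

**Theorem 1** *For every $\Delta$ there are $c,L,p_0>0$ with the following property. Let $G$ have $n$ vertices, degrees at most $\Delta$, and independent $\sigma$-smooth weights. Run Algorithm 1 with threshold $k/|C|$, where $k\ge\sigma$. Then for all $s\ge e^{Lk/\sigma}$,*

$$F(s)\le e^{-c\log^2s}+\frac{16}{n}\sum_{e\in E}P(w(e)>k/8).$$

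*If $P(w(e)>k/8)\le p_0$ for every edge, the second term can be omitted. In that case $\chi\le e^{Lk/\sigma}$, and with probability at least $1-1/n$ every region has size at most $\exp\big(L(k/\sigma+\sqrt{\log n})\big)$.*

*Proof.* Lemma 5 accounts for the early regions. Let $C$ be a late region. At each time in $(k/8,k/4]$, it is partitioned into early components that will be merged by edges heavier than $k/8$. Each such component $X$ exists for a time at most $\tau(|X|)$. Integrating over the interval gives

$$|C|\,k/8\le\sum_X|X|\,\tau(|X|). \tag{9}$$

Each term equals $k$, and each merge uses two components. So the minimum spanning tree of $C$ has at least $|C|/16$ edges heavier than $k/8$. This gives the second term.

Now let $p_0=(2e\Delta^2)^{-16}$. Under the additional hypothesis, a given vertex lies in a tree on $b$ vertices with at least $b/16$ such edges with probability at most $\Delta^{2b}2^bp_0^{b/16}=e^{-b}$. Late regions then contribute at most $2e^{-s}$ to $F(s)$, which is absorbed in the first term. The bound on $\chi$ follows by summing $F$. The last claim follows because a region of size at least $s$ exists with probability at most $nF(s)$. ∎

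## 5 Results for Grid Graphs

Now let $G$ be the 4-connected or 8-connected $N\times N$ grid, so that $\Delta$ is 4 or 8 and $n=N^2\ge4$. To model one homogeneous area, let the weights be independent copies of $\sigma W$, where $W$ has a fixed 1-smooth density $f$. We call this the *noisy grid*. Constants may now depend on $f$. The ideal output is a single region, and we write $Err$ for the expected fraction of pixels outside the largest region.

Choose a level $T$ with $p=P(W>T)\le10^{-4}$, and assume that $k>T$. Put

$$\alpha=\min\Big(p,\ \min_{[0,T]}f\Big),\qquad \beta=\frac{\alpha^\Delta}{8\Delta}.$$

An edge is *heavy* if its weight exceeds $T$, and *light* otherwise. A vertex is *isolated* if all its edges are heavy.

**Definition 3** *A region $C$ is* premature *if $\theta(C)\le T$.*

A premature region has at least two vertices. By (2), a light edge that touches no premature region has both ends in the same region.

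A *contour* is a minimal cut of the 4-connected grid. Its *inside* is its smaller side, with ties broken arbitrarily. A contour is heavy if all its edges are. The following standard facts are proved in the Appendix, with absolute constants.

**Property 3** *(a) For $\ell\ge2$, an $\ell\times\ell$ box is* sound *with probability at least $3/4$. This means that after any $\ell/16$ or fewer of its vertices are deleted, its light edges still connect a set of at least $\ell^2/16$ vertices.*

*(b) A contour with $m$ edges has at most $m^2$ vertices inside.*

*(c) The expected number of vertices inside heavy contours is at most $L(p^4n+p^2\sqrt n)$. All other vertices lie in one connected cluster $\Gamma$ of light edges. With probability at least $1-L/n$, no heavy contour has more than $\log n$ edges.*

### 5.1 Counting Premature Regions

A region that stops growing deprives its neighbors of edges, and may cause them to stop as well. We therefore bound whole families of premature regions together.

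Given roots $v_1,\dots,v_r$ and levels $t_1,\dots,t_r\le T$, let $Q_j$ be the set of vertices joined to $v_j$ by edges of weight at most $t_j$, after $Q_1,\dots,Q_{j-1}$ have been deleted. It is empty if $v_j$ has been deleted.

**Lemma 6** *The following hold in any fixed subgraph of the grid.*

*(a) Let $s\ge2$, $\delta>0$ and $t_1+\delta\le T$. The probability that $|Q_1|=s$ and no edge leaving $Q_1$ has weight at most $t_1+\delta$ is at most $e^{-2\beta\delta s}$.*

*(b) Let $m\ge2r$ and $c_1=\beta/4$. The probability that $\bigcup Q_j$ has $m$ vertices and fewer than $c_1m$ isolated neighbors is at most $e^{-c_1m}$.*

*Proof.* Explore $Q_1,\dots,Q_r$ in order. Let $D$ consist of the roots and the endpoints of all edges revealed so far. While some vertex $x$ known to be in $Q_j$ has an unrevealed edge, do the following. If $x$ has a neighbor $u\notin D$, reveal all edges at one such $u$, and call this a *trial*. In either case, then reveal all edges at $x$.

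A step with a trial adds at most $2\Delta$ vertices to $D$, and a step without one adds none. So if the sets have total size $m\ge2r$, there are at least $m/(4\Delta)$ trials. Every trial uses only edges that were previously unrevealed.

For (a), with conditional probability at least $\alpha^\Delta\delta$ a trial finds that $w(xu)\in(t_1,t_1+\delta]$ and that all other edges at $u$ are heavy. Then $xu$ is a forbidden edge leaving $Q_1$. The probability that the first $\lceil s/(4\Delta)\rceil$ trials take place and all avoid this outcome is at most $e^{-2\beta\delta s}$.

For (b), each trial finds a new isolated neighbor with conditional probability at least $\alpha^\Delta$. The Chernoff bound gives the claim. ∎

Give each premature region $C$ a *label* $(v,s,t)$. Here $v$ is its first vertex in a fixed order, $s=|C|$, and $t$ is the least multiple of $\delta=\tau(s)/2$ with $t\ge Int(C)$. Then $t+\delta\le\theta(C)\le T$. For given $v$ and $s$ there are at most $T/\delta\le2s$ possible labels.

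Call a family of premature regions *closed* if it contains every premature region adjacent to one of its members. List the labels of a closed family in increasing order of $t+\delta$, breaking ties by a fixed rule. By (2), every edge from the $j$th region to a later member, or to a region outside the family, has weight above $t_j+\delta_j$. Hence the regions are exactly the sets $Q_j$ defined by their labels.

**Lemma 7** *Let $\gamma=0$. A given set of $r$ labels is the set of labels of all premature regions with probability at most $e^{-\beta kr}$. A premature region exists with probability at most $2n^3e^{-\beta k}$.*

*Proof.* Each $Q_j$ must satisfy the event of Lemma 6(a), with $2\delta s=k$, in the graph left by deleting the earlier sets. This event and the identity of $Q_j$ are determined by the edges touching $Q_j$. Conditioning on them leaves the remaining weights independent with their original law, so the bounds multiply. For the second claim, apply Lemma 6(a) to the first label, for which there are at most $2n^3$ choices. ∎

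### 5.2 The Mean Size and the Largest Region

**Theorem 2** *On the noisy grid, with threshold $k/|C|$ and $k/\sigma\ge L$,*

$$c\,\min\big(\sqrt n,\ e^{ck/\sigma}\big)\le\chi\le\min\big(n,\ e^{Lk/\sigma}\big).$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, fix $T$ with $p=10^{-4}$, and put $R=e^{\beta k/12}$, which we may assume is at least 4. Summing Lemma 7 over sets of labels gives

$$E\prod_{C\text{ premature}}\frac{R^6}{|C|^3}\le\prod_{(v,s,t)}\big(1+R^{-6}s^{-3}\big)\le\exp(2nR^{-6}).$$

By Jensen's inequality, $E\sum_C\log(R^6/|C|^3)\le2nR^{-6}$.

A term with $|C|\le R$ is at least $3|C|(\log R)/R$. A term with $|C|>R$ is at least $-3|C|(\log R)/R$. So the expected total size of the premature regions with $|C|\le R$ exceeds that of the larger ones by at most $nR^{-5}$.

Let $\ell=\min(N,\lfloor\sqrt R\rfloor)$ and $\mu=F(\ell^2/16)$. Let $\pi$ be the expected fraction of vertices in premature regions. We have shown that $\pi\le2\mu+R^{-5}$. If $\pi\ge1/(256\ell)$, it follows that $\mu\ge1/(1024\ell)$.

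Otherwise, choose at least $n/(4\ell^2)$ disjoint boxes of side $\ell$. In expectation, at most a quarter of them contain more than $\ell/16$ vertices of premature regions, and at most a quarter are unsound. Each remaining box contains at least $\ell^2/16$ vertices of a single region, so $\mu\ge1/128$. In both cases $\chi\ge\mu\ell^2/16\ge c\ell$. ∎

**Theorem 3** *Consider the noisy grid with threshold $k/|C|$.*

*(a) If $L\le k/\sigma\le c\log n$, then with probability tending to one as $n\to\infty$ every region has fewer than $\sqrt n$ pixels.*

*(b) For every $\varepsilon>0$ there is a $K$ such that $Err\le\varepsilon$ whenever $k/\sigma\ge K\log n$.*

*(c) For exponential weights of mean $\sigma$ on the 4-connected grid, and $L\log n\le k/\sigma\le n^{1/4}$,*

$$Err=\Theta\!\left(\frac{\sigma\log n}{k}\right).$$

*Proof.* Part (a) follows from Theorem 1. If there is no premature region, the components at time $T$ are exactly the clusters of light edges. By Lemma 7 and Property 3(c),

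$$Err\le L(p^4+p^2/\sqrt n)+2n^3e^{-\beta k}. \tag{10}$$

Choosing first $T$ and then $K$ proves (b).

In (c) we have $\alpha=p=e^{-T}$ and $\beta=p^4/32$. Choose $T$ so that $p^4=160(\log n)/k$. The hypothesis makes $p$ small and $n$ large, and (10) gives the upper bound.

For the lower bound put $\varepsilon=(\log n)/(32k)$. Call a component *nearly full* if it has at least $(1-\varepsilon)n$ vertices. At most $4\varepsilon n$ edges leave such a component, and its threshold is at most $2k/n$. Given the history at its creation, it is therefore a region with probability at least $e^{-8\varepsilon k}=n^{-1/4}$. At most one region is nearly full, so the expected number of nearly full components is at most $n^{1/4}$.

With probability at least $1/2$, all of the following hold:

- There is no premature region, and there are at most $n^{1/3}$ nearly full components.
- We have $|\Gamma|>n/2$, and no heavy contour has more than $\log n$ edges.
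- More than $\varepsilon n$ vertices are isolated.

The last statement follows from Chebyshev's inequality. The number of isolated vertices has mean at least $p^4n=5120\varepsilon n$, and variance at most five times its mean.

On this event $\Gamma$ is a component at time $T$ and is not nearly full. Each connected piece of its complement is the inside of a heavy contour, so each later merge adds at most $\log^2n$ vertices to it. The largest region thus has size at most $(1-\varepsilon)n+n^{1/3}\log^2n\le(1-\varepsilon/2)n$. ∎

## 6 Results for a Logarithmic Threshold

Theorem 3 asks for a value of $k$ that grows with the image. This also raises the contrast that a small detail needs in order to survive. The next theorem shows that it is enough for the numerator of the threshold to grow with the component. The change does not affect the running time, or the guarantees of [7], which hold for any non-negative threshold function.

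**Theorem 4** *Consider the noisy grid with threshold $(k+\gamma\log|C|)/|C|$. There are constants $\gamma_0,L>0$, and for each $\varepsilon>0$ a constant $K$, such that the following hold for all $n$.*

*(a) If $0\le\gamma\le\gamma_0\sigma$ and $k\ge K\sigma$, then $F(e^{Lk/\sigma})\le\varepsilon$.*

*(b) If $k\ge\gamma\ge K\sigma$, then $Err\le\varepsilon$.*

*Proof of (a).* Let $s=e^{L_2k}$. Inequality (9) still holds for each late region. Its terms are at most $2k$ when $|X|<s$, and at most $k|X|$ always. The grid has at most $4n$ edges. Summing (9) over late regions and using Lemma 5 gives

$$F(s)\le9e^{-c\log^2s}+128\,P(W>k/8),$$

which tends to zero as $k\to\infty$.

*Proof of (b).* Call a vertex *bad* if it lies in a premature region or touches a heavy edge. Let $U(v)$ be the 8-connected cluster of bad vertices containing $v$, which is empty if $v$ is not bad.

An edge with no bad endpoint lies within a region. Two vertices in different regions are therefore separated by a contour in which every edge has a bad endpoint. These endpoints lie in a single cluster $U$, so the contour has at most $4|U|$ edges. Its inside is connected and has at most $16|U|^2$ vertices.

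All vertices inside the contours belonging to $U$ thus lie within $\ell_\infty$ distance $17|U|^2$ of a fixed vertex of $U$. Summing over clusters gives

$$Err\le L\max_vE\,|U(v)|^3$$

with an absolute constant. We bound $P(|U(v)|=b)$ in three cases.

*Many heavy edges.* The probability that $|U(v)|=b$ and at least $b/2$ of its vertices touch heavy edges is at most $8^{2b}2^{8b}p^{b/4}$. Fix $T$ so large that this case contributes at most $\varepsilon/2$ to the bound on $Err$. Constants may now depend on $T$, but not on $K$.

Outside this case, the premature regions in $U(v)$ form a closed family of total size $m\in[b/2,b]$. Each has size at least $s_0=K/T$, since its threshold is at most $T$. So $b\ge s_0$, and the family has $r\le b/s_0$ members. We take $K$ large enough that $s_0\ge4$.

The number of sets of $r$ vertices that lie in some 8-connected set of size $b$ containing $v$ is at most

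$$(Lb/r)^{2r}. \tag{11}$$

To see this, list the vertices along a walk of at most $2b$ steps starting at $v$. The $2r$ coordinates of their successive displacements have absolute values summing to at most $4b$.

*Few isolated neighbors.* There are at most $\binom br$ choices for the sizes in a set of $r$ labels, and at most $\prod2s_j\le(2b/r)^r$ choices for the levels. By (11), the number of possible label sets is at most $\sum_{r\le b/s_0}(Lb/r)^{4r}$. This is at most $e^{c_1b/4}$ when $K$ is large. By Lemma 6(b), the probability that a family as above exists and has fewer than $c_1m$ isolated neighbors is at most $e^{-c_1b/4}$.

*Many isolated neighbors.* Call a premature region $C$ *rich* if it has at least $c_1|C|/2$ isolated neighbors. No region has more than $\Delta|C|$ neighbors. In the remaining case, the rich regions in $U(v)$ therefore have total size at least $c_2b$, where $c_2=c_1/(4\Delta)$.

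Let a pair $(u,s)$ *mark* the component of size $s$ containing $u$, if there is one. We claim that $r$ given pairs $(u_i,s_i)$ mark distinct rich regions with probability at most

$$\prod_i\exp\big(-\alpha c_1s_i\tau(s_i)/2\big)\le\prod_is_i^{-cK}. \tag{12}$$

At a time $t\le T$, call an unexamined edge *armed* if it joins a single-vertex component to a live marked component. Let $J(t)$ be the number of armed edges. Each is examined at a conditional rate of at least $\alpha$. Hence $\exp(\alpha\int_0^tJ)$, multiplied by the indicator that no edge has yet been examined while armed, is a supermartingale starting at one.

An edge examined while armed causes a merge, because a single vertex has deadline $k>T$. On the event in the claim this never happens. Moreover, every edge from a marked region to an isolated neighbor is armed for a time $\tau(s_i)$, so $\int_0^TJ\ge\sum_ic_1s_i\tau(s_i)/2$. Markov's inequality now proves (12).

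Since $\sum_{j\ge2}j^{-2}<1$, there is a $j$ with $2\le j\le\log_2b$ for which the rich regions with size in $[2^j,2^{j+1})$ have total size at least $c_2b/j^2$. There are then at least

$$r=\big\lceil c_2b/(j^22^{j+1})\big\rceil$$

of them. We have $b/r\le2^{Lj}$, which also gives $jr\ge c\log b$. By (11) there are at most $2^{Ljr}$ choices of $r$ marks with these sizes. By (12) each succeeds with probability at most $2^{-cKjr}$. For large $K$, summing over $j$ bounds the probability of this case by $b^{1-cK}$.

The last two cases contribute at most

$$\sum_{b\ge s_0}b^3\big(e^{-c_1b/4}+b^{1-cK}\big)$$

to $E|U(v)|^3$. This tends to zero as $K\to\infty$, uniformly in $n$ and $v$. ∎

## 7 Summary and Conclusions

We have shown in what sense $k$ is a scale parameter when the edge weights carry independent smooth noise and are usually well below $k$. On every graph of bounded degree the mean region size is at most exponential in $k/\sigma$, and large noisy grids attain this order of growth. A moderate value of $k$ can therefore handle very large noisy areas, as the experiments in [7] suggest, but no fixed value in this range handles all of them. An extra logarithm in the threshold function, with a large enough coefficient, removes the limitation.

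Independence of the edge weights is used throughout. Noise added to the pixels makes neighboring weights dependent, and our theorems do not cover that case. We have also not determined the constant in the transition at $k=\Theta(\sigma\log n)$, or whether the tail in Theorem 1 is in fact exponential.

## Appendix: Percolation Estimates for the Grid

We prove Property 3 by the usual counting of dual paths (cf. [10]). Only the horizontal and vertical edges are used.

(a) A minimal cut between opposite sides of an $\ell\times\ell$ box is a dual path with $m\ge\ell$ edges. There are at most $2\ell3^m$ of these. The probability that one of them has at least half of its edges heavy is at most $2\ell\sum_{m\ge\ell}(6\sqrt p)^m<1/4$.

Otherwise, after at most $\ell/16$ vertices are deleted, every such cut still has at least $\ell/4$ light edges. By Menger's theorem there are at least $\ell/4$ edge-disjoint light paths from left to right. There is also a light path from top to bottom, and it meets all of them. Their union is connected and has at least $\ell(\ell-1)/4$ edges, hence at least $\ell^2/16$ vertices.

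(b) A contour is a dual cycle, or a dual path joining two points of the border. If $m\ge N$ the claim is trivial. If $m<N$ the contour cannot join opposite sides of the grid, and one of its sides fits in an $m\times m$ square of vertices.

(c) Every contour has at least two edges. There are at most $L\sqrt n$ contours with two or three edges, and at most $Ln3^m$ with $m$ edges. Each is heavy with probability $p^m$. Together with (b), summing over $m$ gives both estimates. Finally, two vertices that are not joined by light edges are separated by a heavy contour, and one of them lies inside it. ∎

## References

[1] M. Aizenman, H. Kesten and C.M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics*, vol 111, pages 505-531, 1987.

[2] D. Aldous. The percolation process on a tree where infinite clusters are frozen. *Mathematical Proceedings of the Cambridge Philosophical Society*, vol 128, pages 465-477, 2000.

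[3] M. Baltaxe, P. Meer and M. Lindenbaum. Local variation as a statistical hypothesis test. arXiv:1504.06507, 2015.

[4] J. van den Berg and P. Nolin. Near-critical percolation with heavy-tailed impurities, forest fires and frozen percolation. arXiv:1810.08181, 2018.

[5] J.T. Cox, A. Gandolfi, P.S. Griffin and H. Kesten. Greedy lattice animals I: upper bounds. *Annals of Applied Probability*, vol 3, pages 1151-1169, 1993.

[6] M. Dürre. Existence of multi-dimensional infinite volume self-organized critical forest-fire models. *Electronic Journal of Probability*, vol 11, pages 513-539, 2006.

[7] P.F. Felzenszwalb and D.P. Huttenlocher. Efficient graph-based image segmentation. *International Journal of Computer Vision*, vol 59, no 2, pages 167-181, 2004.

[8] D. Garreau. How to scale hyperparameters for quickshift image segmentation. *Proceedings of the International Conference on Artificial Intelligence and Statistics*, 2022.

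[9] A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. Tight error bounds for structured prediction. arXiv:1409.5834, 2014.

[10] G. Grimmett. *Percolation*, second edition. Springer-Verlag, 1999.

[11] S.J.F. Guimarães, J. Cousty, Y. Kenmochi and L. Najman. An efficient hierarchical graph based image segmentation. arXiv:1206.2807, 2012.

[12] T.E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, vol 56, pages 13-20, 1960.

[13] M.A. Langovoy and O. Wittich. Detection of objects in noisy images and site percolation on square lattices. arXiv:1102.4803, 2011.

[14] P. Miłoś and R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. arXiv:1404.5895, 2014.

[15] C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Communications in Mathematical Physics*, vol 79, pages 181-188, 1981.

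[16] B. Ráth. Mean field frozen percolation. *Journal of Statistical Physics*, vol 137, pages 459-499, 2009.

[17] B. Ráth, M. Szőke and D. Yeo. The window process of slightly subcritical frozen percolation. arXiv:2610.37320, 2026.

[18] T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. *Communications in Mathematical Physics*, vol 274, pages 81-122, 2007.
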